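# General *M*-Estimation without Spurious Local Minima: Compact Moment Models with at Least Three Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a parameter of dimension $p\ge3$ be identified by smooth moment conditions of full rank on a weakly compact class of distributions. We construct a dispersion function of four observations whose risk tends to infinity and has the true parameter as its only local minimizer, for every distribution in the class. All other stationary points are strict saddles. Almost surely, the sample criterion also has a single local minimizer for large $n$. This minimizer is asymptotically equivalent to the moment estimator, and it can be made efficient in regular identifiable parametric models on compact parameter sets. Dispersion functions of one observation do not suffice in general, in any dimension. For $p=1$ no fixed number of observations suffices.

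*AMS subject classification:* 62F12; 62F35; 90C26.

*Key words and phrases:* General *M*-estimation, multiple roots, local minima, method of moments.

## 1. INTRODUCTION

An estimation criterion which is not convex may have many local minimizers, and the classical theory describes only one of them. The difficulty need not disappear as the sample grows; see Reeds (1985) for the Cauchy likelihood and Jin *et al.* (2016) for normal mixtures. The usual remedies are a preliminary consistent estimator or a test applied to each minimizer found. They are discussed by Andrews (1997) and by Small, Wang and Yang (2000).

Bai and Wu (1997), extending Huber (1967), allow the dispersion to be a general function of the parameter and of a vector of observations. For differences of convex functions they prove that some local minimizer is asymptotically normal. Their Section 3 singles out this minimizer by a ball centered at the unknown parameter. Their freedom in choosing the dispersion suggests another course. Can it be chosen so that there is only one local minimizer?

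Let $\mathcal P$ be a class of distributions and $\theta(P)\in R^p$ the parameter. A *criterion of order* $r$ and its *risk* are

$$R_n(\beta)=n^{-r}\sum_{i_1,\dots,i_r=1}^n\rho(y_{i_1},\dots,y_{i_r},\beta),\qquad R(P,\beta)=\int\rho(\cdot,\beta)\,dP^r, \tag{1.1}$$

where $\rho$ does not depend on $n$. The likelihood has order one and the generalized method of moments has order two. Summing $\rho$ over disjoint blocks of $r$ observations gives a criterion of the form used by Bai and Wu. Some restriction on the order is needed, since otherwise one could use the squared distance from $\beta$ to any estimator.

We call the risk *benign* if, for each $P\in\mathcal P$, the function $R(P,\cdot)$ is continuous on $R^p$, tends to infinity, and has $\theta(P)$ as its only local minimizer. Our main result is that, when $p\ge3$, every compact class with a smooth, identifying moment condition of full rank has a benign risk of order four. The order depends neither on the model nor on $p$. The criterion is

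$$R_n(\beta)=D_n(\beta)\,W(\bar T_n,\beta), \tag{1.2}$$

where $D_n$ is the moment criterion of Hansen (1982), made constant outside a compact set, $\bar T_n$ is the mean of a bounded statistic, and $W$ is quadratic in $\bar T_n$.

Earlier results on the absence of spurious minima rely on the structure of the model. Loh and Wainwright (2015), Mei, Bai and Montanari (2018) and Montanari and Saeed (2026) give conditions under which a given criterion behaves well. Forneron and Zhong (2023) treat moment equations under a global rank condition. Auer, Herbster and Warmuth (1996) and Ge, Lee and Ma (2018) design a new loss, for a single neuron and for certain networks with normal inputs, respectively. Closest in generality are Liang *et al.* (2018) and Kawaguchi and Kaelbling (2020). They remove bad minima by adding parameters, but descent may then escape to infinity. The criterion (1.2) has no added parameters and its sublevel sets are compact.

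Section 2 contains the construction and the asymptotics. Section 3 shows that the result is false for order one and for $p=1$, and states what remains open. Examples are given in Section 4.

## 2. CONSTRUCTION AND ASYMPTOTICS

Let $\Omega\subset R^p$ be open, $K\subset\Omega$ compact, and $\Theta$ a compact subset of the interior of $K$. Let $\psi(y,\beta)$ be a vector function on $R^m\times\Omega$, measurable in $y$ and twice continuously differentiable in $\beta$. The assumptions are as follows.

(A1) $\mathcal P$ is a weakly compact set of distributions on $R^m$. The norms of $\psi$ and of its first two derivatives have $P$-integrable suprema over $K$ for each $P\in\mathcal P$. The expectations of $\psi$ and of these derivatives are continuous on $\mathcal P\times K$.

(A2) For each $P\in\mathcal P$ the equation $\mathrm E_P\psi(y,\beta)=0$ has exactly one root $\theta(P)$ in $K$. This root lies in $\Theta$, and $G=\mathrm E_P\,\partial\psi(y,\theta(P))/\partial\beta'$ has rank $p$.

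*Remark.* The map $\theta$ has a closed graph, so it is continuous. One may also start from countably many moment functions which satisfy (A1) individually and (A2) jointly. By compactness, finitely many of them give rank $p$ for all $P$, and hence exclude other roots within a fixed distance $d_0$ of $\theta(P)$. Finitely many more exclude roots on the compact set $\{(P,\beta)\in\mathcal P\times K:|\beta-\theta(P)|\ge d_0\}$.

Fix a smooth $\zeta:R^p\to[0,1]$ which equals 1 near $\Theta$ and is supported in the interior of $K$. Put

$$D(P,\beta)=\zeta(\beta)\,|\mathrm E_P\psi(y,\beta)|^2+1-\zeta(\beta),\qquad\beta\in R^p. \tag{2.1}$$

Then $D(P,\cdot)$ vanishes only at $\theta(P)$, where its Hessian is $2G'G$. It may have any number of other local minima.

A *second-order point* of a function is a stationary point at which the Hessian is nonnegative definite. The notion does not depend on coordinates, and every local minimizer is such a point. The remaining stationary points are called *strict saddles*.

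**THEOREM 2.1.** *Let $p\ge3$ and assume* (A1) *and* (A2). *There are a bounded continuous $T:R^m\to R^N$ and a smooth function $W(z,\beta)$ on $R^N\times R^p$, polynomial of degree at most two in $z$, with the following properties. For every $P\in\mathcal P$ we have $W(\mathrm E_PT,\cdot)>0$, and*

$$R(P,\beta)=D(P,\beta)\,W(\mathrm E_PT,\beta) \tag{2.2}$$

*tends to infinity with $|\beta|$, has a positive definite Hessian at its minimizer $\theta(P)$, and has no other second-order point.*

Writing $W=A_0(\beta)+A_1(\beta)'z+z'A_2(\beta)z$, we see that (2.2) is the risk of the dispersion function

$$\rho=\{\zeta\,\psi(y_1,\beta)'\psi(y_2,\beta)+1-\zeta\}\{A_0+A_1'T(y_3)+T(y_3)'A_2T(y_4)\}. \tag{2.3}$$

By translation we assume that $K\subset\{3<|\beta|<L\}$. Write $\beta=tu$, where $t=|\beta|$ and $u$ is on the unit sphere $S$. For $t\ge1$ the weight will have the form

$$W(z,tu)=W_0(t)+\sum_{j=1}^J\chi_j(u)\{W_j(z,t)-W_0(t)\}, \tag{2.4}$$

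where the $\chi_j$ are narrow bumps with disjoint supports.

The term $W_0$ makes the risk slope toward the origin, except in a small basin around $\theta(P)$. Near the origin a tree of quadratic inequalities locates $\mathrm E_PT$. Each leaf of the tree has its own ray. If the leaf fits $P$, its ray is a channel descending into the basin. If it clearly does not, its ray is a thin ridge, which can be bypassed because $p\ge3$. The idea of cancelling a minimum along an arc comes from Morse theory (Milnor, 1965). Here it must be carried out for all $P$ at once, with quadratic dependence on $P$.

Three lemmas are needed. We write $c$ and $C$ for positive constants which do not depend on $P$.

**LEMMA 2.1.** *There are $\Lambda_1>0$ and a smooth $W_0$ on $[0,\infty)$, with $W_0'>0$, equal to $1+t$ on $[0,2]$ and to a multiple of $t^2$ for large $t$, such that $R_0(P,\beta)=D(P,\beta)W_0(|\beta|)$ has the following properties.*

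(i) *The only second-order point of $R_0(P,\cdot)$ with $|\beta|\ge2$ is $\theta(P)$.*

(ii) *If $\theta(P)=t_0u_0$ and $F(t)=R_0(P,tu_0)$, then $F''(t)<\Lambda_1F'(t)$ whenever $2\le t<t_0$ and $F'(t)\ge0$.*

*Proof.* Let $d=|\beta-\theta(P)|$. By Taylor's formula and compactness there is $d_0>0$ such that, for $0<d\le d_0$, we have $\beta\in K$ and

$$c/d\le|\nabla\log D|\le C/d,\qquad\|\nabla^2\log D\|\le C/d^2. \tag{2.5}$$

In the direction $(\beta-\theta(P))/d$, the first two derivatives of $\log D$ are $(2+o(1))/d$ and $(-2+o(1))/d^2$, uniformly in $P$. We take $d_0$ so small that the first is positive and the second is at most $-1/d^2$. For $d\ge d_0$ the first two derivatives of $\log D$ are uniformly bounded.

Choose $W_0$ proportional to $e^{\Lambda t}$ on $[3,L]$, with $\Lambda$ large. A stationary point $\beta\ne\theta(P)$ with $t\ge2$ lies in $K$ and satisfies $|\nabla\log D|=\Lambda$. Hence $d\le\min(d_0,C/\Lambda)$. The second derivative of $\log R_0$ in the above direction is then at most $-\Lambda^2/C^2+\Lambda/3<0$. This proves (i).

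For (ii), put $l=(\log F)'$. If $t_0-t\le d_0$, then $l<\Lambda$ and $l'<0$, so $F''/F=l'+l^2<\Lambda l$ when $l\ge0$. On the rest of $[2,t_0)$, for $\Lambda$ large, $l$ is bounded below by a positive constant and $l'+l^2$ is bounded. A large $\Lambda_1\ge\Lambda$ gives (ii). ∎

**LEMMA 2.2.** *For every $M\ge1$ there is a smooth nonnegative function $\chi$ of $w\in R^{p-1}$, depending only on $\nu=|w|$, such that*

(a) *$\chi(0)=1$, $\chi=0$ for $\nu\ge1/M$, and $\chi'(\nu)<0$ whenever $\nu>0$ and $\chi>0$;*

(b) *$\nu|\chi'(\nu)|\le1/M$;*

(c) *at each point, either $\omega:=-\chi'(\nu)/\nu\ge M$, or else $\chi$, $|\chi'|$ and the largest eigenvalue of $\nabla^2\chi$ are all at most $1/M$. At $\nu=0$, $\omega$ is defined by continuity.*

*Proof.* Take a smooth $h$ with $h'=-1$ on $[0,1/(2M)]$, $h'<0$ on $[0,1/M)$ and $h=0$ on $[1/M,\infty)$. For small $e>0$ put
$$\chi_*=2Me\,h\big((\nu^2+e^2)^{1/2}\big).$$
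Then $-\chi_*'/\nu\ge M$ for $\nu\le e$. Both $\chi_*$ and $|\chi_*'|$ are $O(e)$. Since $h'\le0$ and $(|w|^2+e^2)^{1/2}$ is convex, the largest eigenvalue of $\nabla^2\chi_*$ is at most $O(e)$.

Add to $\chi_*$ a smooth nonincreasing function of $\nu$ which equals $1-\chi_*(0)$ near 0, vanishes for $\nu\ge e$, and has derivative at most $1/(2M\nu)$ in absolute value. Such a function exists because $\int_0^e d\nu/\nu=\infty$. For small $e$ the sum satisfies (a)–(c). ∎

Given distinct $u_1,\dots,u_J\in S$, we take $\chi_j$ in (2.4) to be this function in normal coordinates $w$ centered at $u_j$.

**LEMMA 2.3.** *Let $p\ge3$, $N\ge2$, $b>0$ and $0<\kappa\le1/4$, and let $Z\subset R^N$ be compact. There are $b_0\in(0,b]$ and functions $Q_j(z)=|z-z_j|^2/b_0^2$, $j=1,\dots,J$, with the following property. For any distinct $u_1,\dots,u_J\in S$ and all large $M$, there is a smooth $W(z,\beta)$ on $|\beta|\le1$, of degree at most two in $z$, such that*

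(i) *for $z\in Z$, $W(z,\cdot)$ is positive and has no second-order point;*

(ii) *near $t=1$, $W$ has the form* (2.4) *with $W_0=1+t$ and $W_j=\kappa tQ_j(z)+\gamma(t)$, where $\gamma''<0$, $1-2\kappa\le\gamma(1)\le1$ and $\gamma'(1)\ge-2\kappa$.*

*Proof.* We first construct the tree, by the ellipsoid method (Grötschel, Lovász and Schrijver, 1988, Section 3.1). Cut an ellipsoid in half, perpendicularly to one of its axes. Each half lies in an ellipsoid with parallel axes, in which that axis is multiplied by $N/(N+1)$ and the others by $N/(N^2-1)^{1/2}$. The product of these $N$ factors is less than one. Enlarge the two new ellipsoids slightly, so that their interiors cover the old one and the product stays below one.

Start from a ball containing $Z$ and cut along the coordinate axes in cyclic order. After a large multiple of $N$ generations, all the ellipsoids are balls of one radius $b_0\le b$. For a node $v$ of this binary tree let $q_v(z)=\sum_i(z^{(i)}-c_i)^2/b_i^2-1$ be the function defining its ellipsoid, except that $q_v\equiv-1$ at the root. At the leaves, $q_j=Q_j-1$. Denote the children of $v$ by $v0$ and $v1$. By compactness there is $\eta\in(0,1/4]$ such that, at every node other than a leaf,

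$$z\in Z,\quad q_v(z)\le\eta\quad\Longrightarrow\quad\min\{q_{v0}(z),q_{v1}(z)\}<0. \tag{2.6}$$

Next we construct a smooth family $a_s(z,u)$, $0\le s\le1$, $u\in S$, of degree at most two in $z$, such that for $z\in Z$,

$$\partial_sa_s<0\ \text{ at every second-order point of }a_s(z,\cdot)\text{ at which }a_s=0. \tag{2.7}$$

Call the points mentioned in (2.7) *relevant*. The family consists of finitely many moves. Each is governed by a smooth monotone function of $s$ which is constant near both ends of the move. Until the last two moves,

$$a_s=V_s(u)+\varepsilon\{f_s(z,u)-\eta s\},$$

where $V_s\ge0$ and $f_s$ do not depend on the small constant $\varepsilon>0$. At a relevant point $V_s=O(\varepsilon)$. For small $\varepsilon$ it is therefore enough, in each move, to inspect a fixed neighborhood of the zeros of the functions $V_s$ occurring in that move.

We begin with $f_s=-1$ and $V_s=\lambda(1-u^{(1)})$, where $\lambda$ rises from 0 to 1. No point is relevant during this move.

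Suppose that a generation of the tree has been reached, in the following sense: the zeros of $V$ are nondegenerate minima, one for each node $v$ of the generation, and $f=q_v$ near the zero belonging to $v$. Five moves, made near all these zeros simultaneously, lead to the next generation. Use local coordinates $(x,\xi)\in R^2\times R^{p-3}$ centered at the zero, in a neighborhood where $f=q_v$.

1. Change $V$ linearly into a nonnegative function with the same zeros which equals $|x|^4+|\xi|^2$ near the center. Near the center all the intermediate functions have positive radial derivative, except at the center itself. Only the center can be relevant, and there $\partial_sa_s=-\varepsilon\eta$.

2. Using a cutoff, change this local expression into $(|x|^2-\sigma)^2+|\xi|^2$, where $\sigma$ rises from 0 to a small $\sigma_0$. Elsewhere $V$ remains positive. When $\sigma>0$ the center is a strict saddle. Relevant points therefore satisfy $|x|^2=\sigma$ and $\xi=0$, and there $\partial_sa_s=-\varepsilon\eta$.

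3. Let $\varphi$ be the polar angle of $x$ and $\alpha=(1+\cos\varphi)/2$. Using a cutoff, change $f$ near the circle $\{|x|^2=\sigma_0,\ \xi=0\}$ into
$$(1-\lambda)q_v+\lambda\{\alpha q_{v0}+(1-\alpha)q_{v1}\},$$
where $\lambda$ rises from 0 to 1. Relevant points lie on the circle. If $\lambda=0$, then $\dot\lambda=0$ and (2.7) holds. If $\lambda>0$, a relevant point minimizes the expression in braces, since that expression is affine in $\cos\varphi$. With $\bar q=\min(q_{v0},q_{v1})$ we then have $(1-\lambda)q_v+\lambda\bar q=\eta s$. The inequality $\bar q>q_v$ would give $q_v\le\eta$ and $\bar q\ge0$, contrary to (2.6). Thus $\partial_sa_s=\varepsilon\{\dot\lambda(\bar q-q_v)-\eta\}<0$.

4. Using a nonnegative cutoff, add $\lambda\alpha(1-\alpha)$ to $V$ near the circle, where $\lambda$ rises from 0 to 1. For $\lambda>0$, $a_s$ is strictly concave in $\alpha$, so relevant points have $\alpha\in\{0,1\}$. For $\lambda=0$ we have $\dot\lambda=0$. In both cases $\partial_sa_s=-\varepsilon\eta$. At the end, $V$ has two nondegenerate zeros on the circle. At these, $f$ has zero gradient and takes the values $q_{v0}$ and $q_{v1}$.

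5. Change $f$ linearly into a function equal to $q_{v0}$ near the first zero and to $q_{v1}$ near the second. At distance $\nu$ from either zero, $|\nabla V|\ge c\nu$ and $\varepsilon|\nabla f_s|\le C\varepsilon\nu$. Only the zeros can be relevant, and there $\partial_sa_s=-\varepsilon\eta$.

In this way we reach the leaves. Since $S$ is connected and has dimension at least two, some diffeomorphism of $S$ carries the final zeros to $u_1,\dots,u_J$. Apply it to the whole family. Fix disjoint coordinate balls about the $u_j$ in which $f=q_j$ and $V$ has positive radial derivative off the center. For large $M$ they contain the supports of the $\chi_j$.

Now change $a_s$ linearly into

$$1-\sum_j\chi_j(u)\{1-\varepsilon(q_j(z)-\eta s)\}. \tag{2.8}$$

For small $\varepsilon$, both the old and the new function are positive outside the balls. In the $j$th ball, off its center, (2.8) either equals 1 with zero gradient or has positive radial derivative. So only $u_j$ can be relevant, and there $a_s=\varepsilon(q_j-\eta s)$, which gives (2.7).

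In the last move, replace $\varepsilon$ in (2.8) by $\varepsilon_s$, running from $\varepsilon$ to $\kappa$. At a zero of $a_s$, the product of some $\chi_j$ with the factor in braces is one. By Lemma 2.2(a), stationarity then forces $u=u_j$. Hence $q_j=\eta s$ and $\partial_sa_s=-\varepsilon_s\eta$. This completes the proof of (2.7). For small $\varepsilon$ we also have $a_s\ge-1/2$ throughout, for $z\in Z$.

For $0<\delta\le1$ define

$$W(z,tu)=1+t\,a_{1+\delta\log t}(z,u),\qquad e^{-1/\delta}\le t\le1.$$

Differentiate in $u$ and in $\log t$. At a second-order point we obtain

$$\nabla_ua=0,\qquad\nabla_u^2a\ge0,\qquad a+\delta\,\partial_sa=0,\qquad\partial_sa+\delta\,\partial_s^2a\ge0.$$

If such points existed for a sequence $\delta\to0$, a limit point in $[0,1]\times Z\times S$ would contradict (2.7). Fix $\delta$ so that there are none.

Near $t=e^{-1/\delta}$, $W$ depends on $t$ alone and has negative derivative. Continue it inward with negative derivative, so that it has the form $c_1-c_2t^2$, $c_2>0$, near the origin. This gives (i). Part (ii) holds with $\gamma(t)=1-\kappa t(1+\eta+\eta\delta\log t)$. ∎

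*Proof of Theorem 2.1.* The proof has four steps.

*Step 1. The profiles of the rays.* Put $\gamma_0(t)=1-c_0(e^{\Lambda_1(t-1)}-1)$, with $c_0>0$ so small that $\gamma_0(L)>0$. Then $\gamma_0'<0$ and $\gamma_0''=\Lambda_1\gamma_0'$. Put $\kappa=(1-\gamma_0(2))/5$.

Fix $P_*\in\mathcal P$ and write $\theta(P_*)=t_0u_*$. The function $g(t)=\gamma_0(t)/D(P_*,tu_*)$ tends to infinity as $t\uparrow t_0$. Choose $t_*\in(3,t_0)$ with $g(t_*)>W_0(t_*)$. Redefine $g$ smoothly to the right of $t_*$, so that $g>W_0$ on $[t_*,\infty)$ and $g=2W_0$ on $[L,\infty)$. Consider the functions

$$t\longmapsto D(P,tu)\{(1-\lambda)W_0(t)+\lambda g(t)\},\qquad2\le t\le t_*,\quad0\le\lambda\le1. \tag{2.9}$$

At $(P,u)=(P_*,u_*)$ they equal $(1-\lambda)F+\lambda\gamma_0$, with $F$ as in Lemma 2.1. If the derivative vanishes, then $\lambda<1$ and $F'\ge0$. By Lemma 2.1(ii),

$$(1-\lambda)F''+\lambda\gamma_0''<\Lambda_1\{(1-\lambda)F'+\lambda\gamma_0'\}=0.$$

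By compactness there are open neighborhoods $U$ of $P_*$ and $O$ of $u_*$ such that no function (2.9) has a second-order point when $P\in U$ and $u\in O$. Cover $\mathcal P$ by finitely many such sets $U_i$, with associated $O_i$, $t_i$ and $g_i$.

*Step 2. The statistic.* There are continuous $T_k$ with $|T_k|\le1$ such that $\sum_k2^{-k}|\mathrm E_PT_k-\mathrm E_{P'}T_k|$ metrizes weak convergence. Apply Lebesgue's covering lemma in this metric. We get $N\ge2$ and $\ell>0$ such that, with $T=(T_1,\dots,T_N)'$, each set $\{P\in\mathcal P:|\mathrm E_PT-z|\le\ell\}$ lies in some $U_i$. Choose $b$ so small that

$$(1+\kappa\ell^2/b^2)\,g_i>W_0\quad\text{on }[2,L]\text{ for every }i. \tag{2.10}$$

Apply Lemma 2.3 to $Z=\{\mathrm E_PT:P\in\mathcal P\}$. For each $j$ choose $i(j)$ such that $U_{i(j)}$ contains $\{P:|\mathrm E_PT-z_j|\le\ell\}$, and choose distinct $u_j\in O_{i(j)}$. For $t\ge2$ define $W$ by (2.4) with

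$$W_j(z,t)=\{1+\kappa Q_j(z)\}\,g_{i(j)}(t).$$

These $W_j$ do not depend on $M$.

*Step 3. The region $t\ge2$.* We claim that, for large $M$ and all $P$, the only second-order point of $R(P,\cdot)$ in this region is $\theta(P)$. For $t\ge L$, $R$ is $W_0(t)$ times a factor which is at least one and does not depend on $t$. So there is no stationary point there. Where all the $\chi_j$ vanish, their first two derivatives vanish too, and Lemma 2.1(i) applies.

It remains to consider $2\le t\le L$ and $\chi_j(u)>0$. Write $i=i(j)$; for large $M$ we have $u\in O_i$. If $P\in U_i$ and $t\le t_i$, then along the ray $R$ is a positive multiple of a function (2.9), and there is no second-order point.

The remaining pairs $(P,t)$ lie in the compact set where $P\notin U_i$ or $t\ge t_i$. On this set,

$$k:=W_j(\mathrm E_PT,t)-W_0(t)\ge c>0,$$

by (2.10) and the choice of $g_i$. Suppose that for a sequence $M\to\infty$ there are such pairs, with second-order points $\beta\ne\theta(P)$. We may take $j$ fixed.

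Use the coordinates $(t,w)$, in which $W=W_0+\chi(w)k$, and let $d=|\beta-\theta(P)|$. Here $W$, $1/W$ and $\partial_tW$ are bounded independently of $M$. Since $p-1\ge2$, there is a unit vector in the $w$-space orthogonal to $w$. The second derivative of $\log W$ in this direction is $-\omega k/W$. The point is a second-order point of $\log R=\log D+\log W$, so

$$\omega\le C/d^2. \tag{2.11}$$

Suppose that $d\to0$ along a subsequence. Stationarity and (2.5) give $|\chi'|\ge c/d$. Lemma 2.2(b) then gives

$$\omega=\frac{|\chi'|^2}{\nu|\chi'|}\ge\frac{c^2M}{d^2},$$

which contradicts (2.11).

Thus $d$ stays away from zero, and (2.11) shows that $\omega<M$ for large $M$. The second alternative of Lemma 2.2(c) therefore holds. Since $R=R_0+\chi Dk$ and $Dk\ge0$, we obtain

$$\nabla R=\nabla R_0+O(1/M),\qquad\nabla^2R\le\nabla^2R_0+(C/M)I.$$

A limit point of $(P,\beta)$ gives a second-order point of $R_0(P,\cdot)$ other than $\theta(P)$, contrary to Lemma 2.1(i). The claim follows. Fix $M$ large enough for it and for Lemma 2.3.

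*Step 4. The region $t\le2$.* Here $R=W$. For $t\le1$ use Lemma 2.3. On $[1,2]$ use (2.4) with $W_j=B(t)Q_j(z)+\gamma(t)$. We require $B$ to join $\kappa t$ at $t=1$ smoothly to $\kappa\gamma_0$ at $t=2$, with $B''\le0$. We require $\gamma$ to join the function of Lemma 2.3 smoothly to $\gamma_0$, with $\gamma''<0$.

Such a join exists when the slope of the chord lies strictly between the two end slopes, since one can then choose a second derivative of the right sign with the required integral and first moment. The condition holds for both functions:

$$\kappa\gamma_0'(2)<\kappa\gamma_0(2)-\kappa<\kappa,\qquad\gamma_0'(2)<\gamma_0(2)-\gamma(1)\le-3\kappa<\gamma'(1).$$

Each $W_j$ is positive on $[1,2]$, with $\partial_t^2W_j<0$, while $W_0=1+t$. Hence $\partial_t^2W<0$ where some $\chi_j>0$, and $\partial_tW=1$ elsewhere. There is no second-order point.

Finally, $R(P,\cdot)$ is nonnegative and tends to infinity. It vanishes at $\theta(P)$, where its Hessian is $2WG'G$. The proof is complete. ∎

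We turn to the sample. Let $\bar\psi_n(\beta)$ and $\bar T_n$ be the sample means of $\psi(y_i,\beta)$ and $T(y_i)$, and put $D_n=\zeta|\bar\psi_n|^2+1-\zeta$. Then (1.2) is the criterion (1.1) with the dispersion function (2.3).

**THEOREM 2.2.** *Under the assumptions of Theorem* 2.1, *let $y_1,y_2,\dots$ be stationary and ergodic with marginal distribution $P\in\mathcal P$. Almost surely, for all large $n$, $R_n$ tends to infinity and has exactly one second-order point $\hat\beta$ in $R^p$. This point is its only local minimizer, and $\hat\beta\to\theta(P)$.*

*Proof.* For $t\ge L$, $R_n$ is $W_0(t)$ times a factor which is at least one and does not depend on $t$. So $R_n$ tends to infinity and has no stationary point there. By (A1) and the ergodic theorem for continuous random functions, $R_n\to R(P,\cdot)$ almost surely, together with two derivatives, uniformly on $|\beta|\le L$.

Every limit of second-order points of $R_n$ is thus a second-order point of $R(P,\cdot)$, and so equals $\theta(P)$. On a small fixed ball about $\theta(P)$, $R_n$ is eventually strictly convex. Hence there is eventually at most one second-order point. The global minimizer is one. ∎

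*Remark.* For independent observations the same proof applies to the sum of (2.3) over disjoint blocks of four. Thus a criterion of exactly the form of Bai and Wu (1997) has a single local minimizer for large $n$.

*Remark.* The Hessian of $R_n$ is bounded on $R^p$. Lee *et al.* (2019) prove that gradient descent, with a constant step smaller than the reciprocal of such a bound, converges to a strict saddle only from a null set of starting points. Add $n^{-2}\xi'\beta$ to $R_n$, with $\xi$ an independent standard normal vector. Theorem 2.2 is unaffected, and the minimizer moves by $O(n^{-2})$. By Sard's theorem the stationary points are then almost surely nondegenerate, and hence finite in number, so the iteration converges. For large $n$ it therefore converges to the minimizer from almost every starting point.

**THEOREM 2.3.** *Under the assumptions of Theorem* 2.2, *let $\tilde\beta$ minimize $|\bar\psi_n|^2$ over $K$. Then, almost surely,*

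$$|\hat\beta-\tilde\beta|=O\big(|\bar\psi_n(\tilde\beta)|^2\big). \tag{2.12}$$

*If also $\sqrt n\,\bar\psi_n(\theta)\to N(0,\Sigma)$ in distribution, where $\theta=\theta(P)$, then $\hat\beta-\tilde\beta=O_p(1/n)$ and*

$$\sqrt n(\hat\beta-\theta)=-(G'G)^{-1}G'\sqrt n\,\bar\psi_n(\theta)+o_p(1). \tag{2.13}$$

*Proof.* Both estimators converge to $\theta$ almost surely. On a small ball about $\theta$, for large $n$, $D_n=|\bar\psi_n|^2$ is uniformly strongly convex, and $W$, $1/W$ and $\nabla W$ are bounded. The inequality $R_n(\hat\beta)\le R_n(\tilde\beta)$ gives $D_n(\hat\beta)\le CD_n(\tilde\beta)$. Moreover,

$$\nabla D_n(\tilde\beta)=0,\qquad\nabla D_n(\hat\beta)=-D_n(\hat\beta)\,\nabla\log W(\bar T_n,\hat\beta).$$

Strong convexity now yields (2.12).

Under the further assumption, $D_n(\tilde\beta)\le D_n(\theta)=O_p(1/n)$. Expand $\nabla D_n(\tilde\beta)=0$ about $\theta$. We have $\nabla D_n(\theta)=2(G+o(1))'\bar\psi_n(\theta)$, and the Hessian between $\theta$ and $\tilde\beta$ tends to $2G'G$. This gives (2.13). ∎

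## 3. COMMENTS ON THE ORDER AND THE DIMENSION

The counterexamples in this section are multinomial models whose vector of cell probabilities is a smooth embedding of the parameter set. They satisfy (A1) and (A2), with $\psi$ equal to the vector of cell indicators minus the vector of probabilities.

**THEOREM 3.1.** *For every $p\ge1$ there is such a model, with $p+2$ cells, which has no benign risk of order one.*

*Proof.* Take a smooth simple regular plane curve $(a(t),b(t))$, $0\le t\le3$. Require that it equal $(t,t^2)$ on $[0,1]$, pass through $(1/2,1/2)$ at $t=2$, and have $a(t)>0$ for $t>0$. Then $tu\mapsto(a(t)u,b(t))$ embeds the ball of radius 3 in $R^{p+1}$. Map $R^{p+1}$ affinely and injectively so that the image lies in the open probability simplex. Let $\Theta$ be the closed ball of radius 2. The resulting model satisfies

$$P_{2u}=\tfrac12(P_0+P_u),\qquad|u|=1.$$

Suppose that $R$ is a benign risk of order one. The difference $R(P,2u)-R(P,u)$ is affine in $P$. It is positive at $P_u$ and negative at $P_{2u}$, so it is negative at $P_0$. (This step is the monotonicity of proper scoring rules along segments; see Nau, 1985.) Hence the minimum of $R(P_0,\cdot)$ over $|\beta|\ge1$ is attained at a point with $|\beta|>1$. That point is a second local minimizer. ∎

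**THEOREM 3.2.** *For every $r\ge1$ there is such a model, with $p=1$ and three cells, which has no benign risk of order at most $r$.*

*Proof.* Take a smooth simple regular arc which first traverses $[0,r+1]\times\{0\}$, then turns, and then traverses $[0,r+1]\times\{-1\}$. Apply the diffeomorphism
$$(x_1,x_2)\mapsto(x_1,\ x_2+\sin^2(\pi x_1/2)).$$
For $i=0,\dots,r+1$, the new arc passes through $(i,0)$ before the turn if $i$ is even, and after the turn if $i$ is odd. Map the arc affinely and injectively into the open simplex, and let $\Theta$ be a compact interval containing all these passages.

Let $b<b'$ be parameter values in the turn. A benign risk on the line is strictly decreasing to the left of $\theta(P)$ and strictly increasing to its right. So $R(P,b')-R(P,b)$ is positive before the turn and negative after it. This difference is a polynomial of degree at most $r$ in the cell probabilities. It cannot alternate in sign at $r+2$ collinear points. ∎

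We have not determined whether a fixed order suffices when $p=2$, or whether order two or three suffices when $p\ge3$. For $p\le2$, Theorem 2.1 applies after adjoining $3-p$ artificial coordinates, with moment conditions saying that they vanish.

The weight $W$ depends on the class $\mathcal P$, though not on $n$ or on the member of $\mathcal P$ being observed. The number of rays may be enormous, and we claim no bound on the sample size or the computing time. The results concern whether spurious local minima are forced by the model.

## 4. SOME EXAMPLES

Throughout, $p\ge3$, and $T_1,T_2,\dots$ denote bounded continuous functions whose integrals determine a finite signed measure on the space in question.

### 4.1. *Efficient estimation in regular parametric models.*

Let $P_\beta$, $\beta\in\Omega$, be distinct distributions whose densities are three times continuously differentiable in $\beta$ as elements of $L^1$. Let $\mathcal P=\{P_\theta:\theta\in\Theta\}$. Suppose that the score $s(y,\beta)$ satisfies (A1), and that the information $I(\beta)$ is nonsingular and twice continuously differentiable. Assume the usual identities $\mathrm E_\beta s=0$ and $\mathrm E_\beta\,\partial s/\partial\beta'=-I(\beta)$.

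With $\mu_k(\beta)=\mathrm E_\beta T_k$, take the moment functions

$$s(y,\beta),\qquad T_k(y)-\mu_k(\beta)-\nabla\mu_k(\beta)'I(\beta)^{-1}s(y,\beta),\quad k\ge1.$$

If all their means vanish under $P_\theta$, then $\mu_k(\beta)=\mu_k(\theta)$ for every $k$, so $\beta=\theta$. By the remark after (A2), the score and finitely many of the others suffice. At $\beta=\theta$ the expected derivative of the score is $-I(\theta)$, and that of each other function is zero. For independent observations, (2.13) becomes

$$\sqrt n(\hat\beta-\theta)=I(\theta)^{-1}n^{-1/2}\sum_{i=1}^ns(y_i,\theta)+o_p(1).$$

Thus the unique local minimizer is asymptotically efficient at every $\theta\in\Theta$.

### 4.2. *Normal mixtures.*

Consider $\sum_{j=1}^k\pi_jN(\mu_j,\sigma_j^2)$, with $k\ge2$, positive weights and variances, and $\mu_1<\dots<\mu_k$. The likelihood is unbounded (Kiefer and Wolfowitz, 1956). Even for three components with equal weights and unit variances, the expected log likelihood can have spurious local maxima (Jin *et al.*, 2016).

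The model is identifiable (Teicher, 1963). Its information is nonsingular, because the component densities and their first two derivatives in the mean are linearly independent. On compact parameter sets the score and its derivatives grow at most polynomially in $y$. So Section 4.1 applies to every compact $\Theta$, both in the full model and in the three-parameter model just mentioned.

### 4.3. *Robust nonlinear regression.*

Let $y=f(x,\theta)+e$. Suppose that $f$ and its first three derivatives in $\beta$ are jointly continuous, and that these derivatives are bounded for $\beta\in K$. Let $\phi$ be bounded, with two bounded continuous derivatives and $\phi'>0$. Let $\mathcal P$ be any weakly compact class of laws of $(x,y)$ such that each member, for some $\theta\in\Theta$, satisfies the following conditions:

1. $\mathrm E\{\phi(y-f(x,\theta))\mid x\}=0$;
2. $f(x,\beta)\ne f(x,\theta)$ with positive probability for each $\beta\in K\setminus\{\theta\}$;
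3. $\mathrm E\,\nabla f(x,\theta)\nabla f(x,\theta)'$ is nonsingular.

The design and the error distribution may vary over an infinite-dimensional set, and the errors may depend on $x$. Take the moment functions

$$\nabla f(x,\beta)\,\phi(y-f(x,\beta)),\qquad T_k(x)\,\phi(y-f(x,\beta)),\quad k\ge1.$$

The first alone may have false roots, as Domínguez and Lobato (2004) point out for conditional moment models. Jointly they have none. Indeed, since $\phi$ is strictly increasing, $\mathrm E\{\phi(y-f(x,\beta))\mid x\}$ is nonzero wherever $f(x,\beta)\ne f(x,\theta)$. The expected derivative of the first function at $\theta$ is $-\mathrm E\{\phi'(e)\nabla f\,\nabla f'\}$, which is nonsingular.

Hence Theorems 2.1–2.3 apply. The resulting dispersion function is bounded in the observations for each $\beta$, and its risk is benign on the whole class.

## REFERENCES

[1] Andrews, D. W. K. (1997). A stopping rule for the computation of generalized method of moments estimators. *Econometrica* **65** 913–931.

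[2] Auer, P., Herbster, M., and Warmuth, M. K. (1996). Exponentially many local minima for single neurons. In *Advances in Neural Information Processing Systems*, Vol. 8.

[3] Bai, Z. D., and Wu, Y. (1997). General *M*-estimation. *J. Multivariate Anal.* **63** 119–135.

[4] Domínguez, M. A., and Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. *Econometrica* **72** 1601–1615.

[5] Forneron, J.-J., and Zhong, L. (2023). Convexity not required: Estimation of smooth moment condition models. Preprint.

[6] Ge, R., Lee, J. D., and Ma, T. (2018). Learning one-hidden-layer neural networks with landscape design. In *International Conference on Learning Representations*.

[7] Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

[8] Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* **50** 1029–1054.

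[9] Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. In *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, Vol. 1, pp. 221–233.

[10] Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J., and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. In *Advances in Neural Information Processing Systems*, Vol. 29.

[11] Kawaguchi, K., and Kaelbling, L. P. (2020). Elimination of all bad local minima in deep learning. In *International Conference on Artificial Intelligence and Statistics*.

[12] Kiefer, J., and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27** 887–906.

[13] Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., and Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Math. Program.* **176** 311–337.

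[14] Liang, S., Sun, R., Lee, J. D., and Srikant, R. (2018). Adding one neuron can eliminate all bad local minima. In *Advances in Neural Information Processing Systems*, Vol. 31.

[15] Loh, P.-L., and Wainwright, M. J. (2015). Regularized *M*-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* **16** 559–616.

[16] Mei, S., Bai, Y., and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* **46** 2747–2774.

[17] Milnor, J. (1965). *Lectures on the h-Cobordism Theorem*. Princeton Univ. Press, Princeton.

[18] Montanari, A., and Saeed, B. (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

[19] Nau, R. F. (1985). Should scoring rules be "effective"? *Management Sci.* **31** 527–535.

[20] Reeds, J. A. (1985). Asymptotic number of roots of Cauchy location likelihood equations. *Ann. Statist.* **13** 775–784.

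[21] Small, C. G., Wang, J., and Yang, Z. (2000). Eliminating multiple root problems in estimation. *Statist. Sci.* **15** 313–341.

[22] Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* **34** 1265–1269.
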